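# Minimax Regret for Control with Multiple Frequencies and Shared Transition Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ action variables are updated with different periods, an optimal policy depends on the values being held and on a clock whose period $L$ is the least common multiple of the periods. Both can take exponentially many values. We determine how much of this complexity must be paid for in data.

We consider finite systems with horizon $H$, return in $[0,1]$ and known structure, whose randomness comes from $d$ unknown distributions shared among state-action pairs. Suppose that the slow actuators hold $b$ bits and that any other memory of the system takes polynomially many values. Under mild nondegeneracy conditions, the minimax expected regret over $K$ episodes is $\min\{K,\sqrt{d(1+b)K}\}$, up to powers of $\log(dHK)$. This holds for every $K$ and every vector of periods, with no dependence on $L$ or on the support sizes.

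The upper bound follows from a general theorem for decision processes with shared distributions. In contrast, we show that exact planning in the empirical model can require a number of samples proportional to $L$ divided by the longest period. Our learner is not computationally efficient.

## 1 Introduction

Many controllers combine actuators that run at different rates. Lee, Lee and Kim [1] modelled this by a factored-action MDP in which the $i$-th action variable can change only every $c_i$ steps. They proved that some optimal policy is periodic with period $L=\mathrm{lcm}(c_1,\dots,c_m)$, and computed it by action-persistent policy iteration (AP-PI). They also proposed an actor-critic method for unknown systems, which they evaluated experimentally. How much experience such a learner needs was left unanswered.

There is reason to hope that it needs little. The clock and the held actions enlarge the decision problem, but they add no unknown parameters, so one observation should serve all phases and all held values.

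The difficulty is that this reuse can overfit. An observation influences the value function at later steps, and is then used again to estimate the expectation of that function. Existing analyses avoid the problem in one of three ways:

- They learn each held value separately, at a cost exponential in $m$.
- They use separate data for each step, at a cost polynomial in the horizon.
- They estimate entire transition distributions, at a cost polynomial in the support size.

We show that none of these costs is necessary. We assume finite systems with bounded return, known rewards and a known pattern of sharing.

1. **A general upper bound.** A decision graph with node set $Z$, driven by $d$ unknown distributions, can be learned with regret $\tilde O(\sqrt{dK\log|Z|})$ for every $K$, however large the supports are (Theorem 1).
2. **The price of persistence.** For control with multiple frequencies and polynomially sized additional memory, this gives $\tilde O(\sqrt{d(1+b)K})$, where $b$ is the number of held bits. A matching lower bound holds for every persistence vector (Corollary 1 and Theorem 2).
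3. **The failure of certainty equivalence.** Actuators with short periods can jointly lock a value for a constant fraction of $L$ steps. A planner that trusts the empirical model is misled by this lock, and its sample complexity grows with $L$ (Theorem 3).

Throughout, $\tilde O$ hides only powers of $\log(2dHK)$ unless stated otherwise, and $C$ denotes an absolute constant.

## 2 Preliminaries

### 2.1 Factored-action MDPs with shared distributions

All sets are finite. The action space is $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^m$, with $|\mathcal A^i|\ge2$. A state is a pair $s=(y,w)\in Y\times W$, consisting of a *register* and an *outcome*. After action $a$, the next state is

$$y'=f(s,a),\qquad w'\sim P_{\phi(s,a)} .$$

We call $\phi(s,a)\in[d]$ the *context*. The learner knows $f$, $\phi$ and the reward $R(s,a)\ge0$, but not $P_1,\dots,P_d$.

An episode starts from a fixed $y_0$ and $w_0\sim P_1$. Its return is $\sum_{t<H}\gamma^tR(s_t,a_t)$, where $\gamma\in(0,1]$. We assume that the return is at most one almost surely under every policy.

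A tabular MDP is the case with a trivial register, one context per state-action pair, and one context for the initial state. Our interest is in $d\ll|\mathcal A|$. For example, many actuators may affect the reward while affecting the uncertain dynamics only through a few operating modes.

### 2.2 Action persistence and regret

Following [1], a policy is *$c$-persistent* if $a_t^i=a_{t-1}^i$ whenever $c_i$ does not divide $t$. Let $V_c^*$ be the largest expected return of such a policy, allowing dependence on the history. Put

$$c_{\max}=\max_ic_i,\qquad b=\sum_{i:\,c_i>1}\log_2|\mathcal A^i| .$$

A learner acts $c$-persistently for $K$ episodes, where $K$ is known. Its *regret* is $KV_c^*$ minus its expected total return.

## 3 Learning by Replay

### 3.1 Decision graphs

A *decision graph* has layers $Z_0=\{z_0\},Z_1,\dots,Z_H$, with union $Z$. At a node $z\in Z_t$ with $t<H$, the agent observes an outcome $w\sim P_{\phi(z)}$. It then moves to a node of its choice in a nonempty set $\mathrm{Next}(z,w)\subseteq Z_{t+1}$. A terminal node $z\in Z_H$ pays $r(z)\in[0,1]$. Only $P_1,\dots,P_d$ are unknown.

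A node thus records the information that is carried across a random draw. A *rule* is a map $\pi$ with $\pi(z,w)\in\mathrm{Next}(z,w)$. Define

$$V=r\ \text{ on }Z_H,\qquad V(z)=\mathbb E_{w\sim P_{\phi(z)}}\max_{z'\in \mathrm{Next}(z,w)}V(z'),\qquad V^*=V(z_0).$$

Let $\pi^*$ be a rule attaining these maxima. For a sufficiently large absolute constant $C_0$, set

$$\iota=\lceil C_0\log(2dHK)\rceil,\qquad \Lambda=\iota+\log|Z| .$$

**Theorem 1.** *For every decision graph, the following hold uniformly over $P_1,\dots,P_d$.*

*(a) For every $K$, Algorithm 1 has regret at most $C\sqrt{dK\Lambda\iota^3}$.*

*(b) For every $\varepsilon\in(0,1]$, there is a procedure that takes*
$$CH\varepsilon^{-2}\big(\log|Z|+\log(2dH/\varepsilon)\big)$$
*independent samples per context and returns a randomized, history-dependent policy. Its expected payoff, averaged over the samples, is at least $V^*-\varepsilon$.*

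### 3.2 Trials and controllers

Fix $\eta\in(0,1/4]$. A *dataset* $D$ with size vector $N$ consists of a list $D_j$ of $N_j$ outcomes for each context $j$. Put

$$M_j=\Big\lfloor\frac{N_j}{16\iota^2}\Big\rfloor,\qquad p_j=\min\Big\{1,\frac{100\Lambda}{M_j}\Big\},$$

with $p_j=1$ if $M_j=0$. If $p_j<1$, we call the context *ripe*, and likewise its list and its nonterminal nodes.

A *trial* begins by permuting each ripe list uniformly at random and showing its first $2M_j$ entries to a controller. The controller then starts from $z_0$. At a nonterminal node with context $j$:

1. With probability $p_j$, the trial is *flagged* and stops with score $F=1$.
2. Otherwise the controller may *abort*, with score $F=0$. It must abort if $M_j$ outcomes of context $j$ have already been drawn.
3. Otherwise an outcome is drawn and the controller moves.

At a terminal node $z$ the score is $F=\eta r(z)$. In a *replay trial*, each outcome is the next entry of the permuted list that has been neither shown nor read. In a *live trial*, it is a fresh sample from $P_j$. Flags serve as an exploration bonus.

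Let $G=e^F-1$. A rule $\pi$ acts as a controller that aborts only when forced. For its replay trial on $D$, define

$$\Phi(D,\pi)=\mathbb E[F]-\tfrac1{50}\mathbb P(\text{flag}).$$

Let $\mathcal C_N$ be a randomized controller that maximizes

$$\min_{D,\pi}\Big\{\mathbb E\big[G\text{ in the replay trial of the controller on }D\big]-\Phi(D,\pi)\Big\},\tag{1}$$

where $D$ ranges over datasets with size vector $N$. This is a finite zero-sum game, and it does not involve the unknown distributions.

> **Algorithm 1: Learning by Replay**
>
> Set $\eta=\min\{1/4,\sqrt{d\Lambda\iota^3/K}\}$. Keep a record of outcomes for each context, divided into consecutive *batches* of sizes $1,2,4,\dots$
>
> **for** $k=1,\dots,K$ **do**
>
> 1. Let $D_j$ be the last completed batch of context $j$, called its *active* batch, and let $N_j$ be its size. If there is none, set $N_j=0$.
> 2. Run a live trial of $\mathcal C_N$ on $D$ in the real system.
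> 3. Record the outcome at every nonterminal node visited by the trial, including the node at which it is flagged or aborted. Finish the episode arbitrarily, recording nothing further.

### 3.3 Why replay works

The main step is that the value of (1) is nonnegative up to a negligible error. Against a prior on $(D,\pi)$, the controller imitates the unknown rule. It puts every new outcome into an unordered bag of random initial size, so that its own path is hidden among old data. Only the current node then has to be matched. A node carries at most $\log|Z|$ nats, so on average it reveals at most $\log|Z|/M_j$ nats about one further sample.

Two more steps complete the argument. First, $\pi^*$ scores well in replay. Second, replay scores transfer to the real system, in total over the episodes, even though the data were collected adaptively. The proofs are in Appendix A.

## 4 The Price of Action Persistence

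**Corollary 1.** *In the model of Section 2, for every $c$ and $K$, some learner has regret at most*
$$C\sqrt{dK\,(b+\log|Y|+\iota)\,\iota^3}.$$
*Moreover, $CH\varepsilon^{-2}(b+\log|Y|+\log(2dH/\varepsilon))$ samples per context suffice for expected suboptimality $\varepsilon$, with a history-dependent $c$-persistent policy.*

*Proof.* Round each $\gamma^tR(s,a)$ down to a multiple of $1/(HK)$. This lowers the return by at most $1/K$. Let the node after step $t$ record $\phi(s_t,a_t)$, $f(s_t,a_t)$, the components $a_t^i$ with $c_i>1$, and the accumulated rounded reward, capped at one. The root has context $1$ and register $y_0$.

A node and the next outcome determine the state and the permitted actions. We therefore obtain a decision graph with $|Z|\le1+Hd|Y|2^b(HK+1)$, and Theorem 1 applies. For the second claim, round with $K=\lceil2/\varepsilon\rceil$ and apply Theorem 1(b) with accuracy $\varepsilon/2$. ∎

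The same theorem covers networks whose state is also factored.

**Corollary 2.** *Suppose that a state in $\mathcal S$ has $n$ components. Given $(s,a)$, each next component is drawn independently from one of $d$ unknown distributions, selected by a known function of $(s,a)$ and the component. Suppose that the initial state and rewards are known, with nonnegative rewards and return at most one. Then for every $c$ and $K$, regret $\tilde O(\sqrt{dK\log(|\mathcal S||\mathcal A|)})$ is achievable, where powers of $\log n$ are also hidden.*

*Proof.* Draw the components one at a time. A node records $(s,a)$, the components drawn so far, and the accumulated rounded reward. The graph has $O(nH)$ layers, and $\log|Z|=O(\log(|\mathcal S||\mathcal A|nHK))$. ∎

The factor $1+b$ in Corollary 1 cannot be improved.

**Theorem 2.** *Fix any $\mathcal A$, $c$ and $K$, and let $d\ge5$, $H\ge3$ and $\gamma\in[1/2,1]$. There is a known structure with a trivial register on which every learner has regret at least*
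$$C^{-1}\min\{K,\sqrt{d(1+b)K}\}$$
*for some $P_1,\dots,P_d$.*

In this range, when $|Y|$ is polynomial in $dHK$, the minimax regret is therefore

$$\tilde\Theta\big(\min\{K,\sqrt{d(1+b)K}\}\big).$$

Up to logarithms, it is the same for $c=(2,\dots,2)$ as for the first $m$ primes.

A simpler method would estimate each $P_j$ by its empirical distribution and plan exactly. This is the finite-horizon counterpart of running AP-PI on the empirical model. Call a policy *empirically greedy* if, at every time, state and previous action, it maximizes the optimal $c$-persistent action-value function of that model.

**Theorem 3.** *Let $c$ satisfy $L\ge8c_{\max}$, and let $H$ be a multiple of $L$. There is a system with $\gamma=1$, $d=1$, $|Y|=O(H^2)$ and $|\mathcal A^i|=|W|=32H^3$ with the following property. For every sample of size $1\le n\le HL/(24c_{\max})$, every empirically greedy policy has expected return at most $V_c^*-1/16$.*

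For this structure, Corollary 1 reaches accuracy $1/32$ with $O(mH\log H)$ samples, whatever the unknown distribution is. If $c$ consists of the first $m$ primes and $H=L$, the two sample sizes are $H^{2-o(1)}$ and $H^{1+o(1)}$.

## 5 Related Works

**Action persistence.** Metelli et al. [2] study a single persistence in batch learning, and [1] introduces multiple persistences. For general periodic MDPs, the regret bound of [3] grows with the period.

**Tabular regret.** For time-homogeneous MDPs with $S$ states and $A$ actions, Zhang, Ji and Du [4] obtain regret $\sqrt{SAK}+S^2A$, up to logarithms. Zhou et al. [5] remove all dependence on $H$ at the price of a larger additive term. In the infinite-horizon bounds of [6], the additive term is proportional to the support size. Zhang et al. [7] eliminate such terms when each step has its own transition kernel.

Even an optimal tabular bound would not imply Corollary 1, because it would treat the $2^b$ copies of each context as unrelated. Theorem 3 contrasts with the optimality of empirical planning in ordinary discounted MDPs [8].

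**Shared distributions.** Sharing has been studied through relocatable action models [9], state-action equivalence [10], factored MDPs [11, 12], reward machines [13] and exogenous inputs [14]. To our knowledge, no earlier bound in these settings has the optimal order for all $K$ while avoiding polynomial dependence on the horizon, the memory size and the support size together.

**Techniques.** We combine several known ideas:

- Matching one-time marginals by a Markov process goes back to Derman and Strauch [15].
- Averaging over the number of revealed samples is the pinning argument of [16, 17].
- Posterior imitation and the passage from Bayesian to minimax guarantees are as in [18, 19].
- Trajectories are assembled from stored transitions in [20].
- Doubling batches and the count of their profiles come from [7].
- Lemma 3 is an instance of two-function hypercontractivity [21], and the exponential rates in Lemma 4 resemble the prices of [22].

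What we add is the imitation argument with a bag of random size, and the transfer from replay to adaptively collected data.

## 6 Discussion and Conclusion

When the sharing pattern is known, the worst-case statistical cost of multiple frequencies is determined by the number of held bits. The arithmetic of the periods does not change the minimax rate, although it can greatly affect empirical planning.

Our guarantees concern data only. Solving (1) is not efficient, and its solution uses the history within an episode. We do not know whether the same bounds can be achieved in time polynomial in the size of the graph, or with policies that are Markov within each episode.

## Appendix A  Proof of Theorem 1

Consider any trial. Let $\bar q_z$ be its probability of visiting $z$, and let $v_j$ be the number of outcomes it draws from context $j$. Its flag probability is the sum of $\bar q_zp_{\phi(z)}$ over nonterminal nodes. Hence

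$$\mathbb E\sum_{j\text{ ripe}}\frac{v_j}{M_j}\le\sum_{z\text{ ripe}}\frac{\bar q_z}{M_{\phi(z)}}\le\frac{\mathbb P(\text{flag})}{100\Lambda}.\tag{2}$$

### A.1 Imitating an unknown rule

**Lemma 1.** *For every dataset $D$ with size vector $N$ and every rule $\pi$, the replay trial of $\mathcal C_N$ satisfies $\mathbb E[G]\ge\Phi(D,\pi)-e^{-\iota}$.*

*Proof.* By the minimax theorem, it suffices to fix a prior on $(D,\pi)$ and construct a controller that satisfies the inequality on average. Let $\bar q_z$ and $\bar f$ be the visit and flag probabilities of the replay trial of $\pi$, averaged over the prior.

*Step 1: a reference experiment.* Draw $(D,\pi)$ and permute each ripe list uniformly. For each ripe $j$, draw $n_j$ and $e_j$ independently and uniformly from $\{0,\dots,M_j-1\}$. Define:

- the *bag* $B_j$, the multiset of the first $n_j$ entries;
- the list $O_j$ of the next $e_j$ entries;
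- the entry $\xi_j$ that follows them.

Put $X=(B_j,O_j)_j$. Let $\tau$ be the run of $\pi$ that reads each list from its beginning, with independent flag coins. It aborts when it needs an outcome of context $j$ after having read $n_j$ of them. Write $q_z=\mathbb P(z\in\tau)$. In the rest of this proof, $\mathbb P$ refers to the reference experiment.

Compare $\tau$ with the run that uses the same lists and coins but has limits $M_j$ in place of $n_j$. The latter is distributed as the replay trial of $\pi$ and is independent of the $n_j$. The two runs agree unless $n_j<v_j$ for some $j$. By (2),

$$q_z\le\bar q_z,\qquad \mathbb E F(\tau)\ge\mathbb E F(\text{replay of }\pi)-\bar f/100.\tag{3}$$

*Step 2: the controller.* The controller draws its own $n_j,e_j$, forms $x=(B_j,O_j)_j$ from the shown entries, and ignores the remaining ones. At an unflagged node $z$ with context $j$, it aborts if $|B_j|=M_j-1$. Otherwise it observes $w$ and moves to $z'$ with probability

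$$\mathbb P\big(\pi(z,w)=z'\mid z\in\tau,\ X=x,\ \xi_j=w\big).$$

If the conditioning event is null, it makes any feasible move. It then adds $w$ to $B_j$. We write $x\oplus w$ for the updated value of $x$.

Given $D$, the probability of a sequence of draws without replacement depends only on its multiset. The controller's choices contribute likelihood factors that do not depend on $D$. So the posterior of $D$ given the controller's history is $\mathbb P(D\in\cdot\mid X=x)$, and the next outcome has law $\mathbb P(\xi_j\in\cdot\mid X=x)$. Under the prior, $(z,x)$ is therefore a Markov chain, which we call the *actual chain*.

*Step 3: an ideal chain.* Change only the law of the outcome, to $\mathbb P(\xi_j\in\cdot\mid z\in\tau,X=x)$. We claim that the resulting *ideal chain* visits $(z,x)$ with probability $\mathbb P(z\in\tau,X=x)$.

For ripe $j=\phi(z)$ and $|B_j|\le M_j-2$, we have

$$(1-p_j)\,\mathbb P\big(z\in\tau,\,X=x,\,\xi_j=w,\,\pi(z,w)=z'\big)=\mathbb P\big(\tau\text{ reads }w\text{ at }z\text{ and moves to }z',\ X=x\oplus w\big).\tag{4}$$

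To prove this, take a configuration in the event on the left for which the coin at $z$ does not flag. Let $v\le n_j$ be the number of entries of list $j$ read before $z$. Move $\xi_j$ from position $n_j+e_j+1$ to position $v+1$, and increase $n_j$ by one.

The run up to $z$ and the list $O_j$ are unchanged, and the new configuration lies in the event on the right. The inverse map moves the entry read at $z$ to just after $O_j$ and decreases $n_j$. The permutation and $n_j$ are uniform, so this bijection preserves probability. This proves (4).

The claim holds at $z_0$. If it holds in one layer, the left side of (4) is the probability that the ideal chain goes from $(z,x)$ through $w$ to $z'$. Summing over $(z,w)$, with $x\oplus w$ fixed, proves the claim in the next layer. In particular,

$$\mathbb E_{\rm ideal}F=\mathbb EF(\tau).\tag{5}$$

*Step 4: the two chains are close.* Let $\mathcal K$ be the relative entropy of the ideal path law with respect to the actual one. Apply the chain rule and Step 3, and bound by one the probability that a visit leads to a draw. Bayes' formula then gives

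$$\mathcal K\le\sum_{z\text{ ripe}}\mathbb E\Big[\mathbf 1_{z\in\tau}\log\frac{\mathbb P(z\in\tau\mid X,\xi_{\phi(z)})}{\mathbb P(z\in\tau\mid X)}\Big].$$

Fix $z$ and put $j=\phi(z)$. Let $X^e$ be the value that $X$ takes when $e_j=e$. The run $\tau$ does not depend on $e_j$, and adjoining $\xi_j$ to $X^e$ gives $X^{e+1}$. Averaging over $e_j$ therefore telescopes. The term for $z$ equals

$$\frac1{M_j}\mathbb E\Big[\mathbf 1_{z\in\tau}\log\frac{\mathbb P(z\in\tau\mid X^{M_j})}{\mathbb P(z\in\tau\mid X^0)}\Big]\le\frac{q_z\log(1/q_z)}{M_j}\le\frac{\Lambda q_z+e^{-\Lambda}}{M_j}.$$

The first inequality bounds the numerator by one and uses the concavity of $u\log(1/u)$. By (2) and (3), $\mathcal K\le\bar f/100+e^{-\iota}$.

Finally, the variational inequality for relative entropy gives

$$\mathbb E_{\rm ideal}F\le\mathcal K+\log\mathbb E_{\rm actual}e^F\le\mathcal K+\mathbb E_{\rm actual}G .$$

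Together with (3) and (5), this proves the lemma. ∎

### A.2 The optimal rule in replay

**Lemma 2.** *Each ripe list $D_j$ can be assigned a number $\delta(D_j)\ge0$, not depending on the other lists, such that*

$$\Phi(D,\pi^*)\ge\eta V^*-\eta^2-H\sum_{j\text{ ripe}}\delta(D_j).$$

*If $D_j$ is an i.i.d. sample from $P_j$, then $\mathbb E\,\delta(D_j)\le He^{-\iota}$.*

*Proof.* Put $\psi=\eta V+\eta^2V^2$, which takes values in $[0,1/2]$. For a node $z$ with context $j$, let $g_z(w)=\psi(\pi^*(z,w))$. Let $\sigma_z^2$ be the variance of $V(\pi^*(z,w))$ under $P_j$. Then

$$\mathbb E_{P_j}g_z=\psi(z)+\eta^2\sigma_z^2,\qquad \mathrm{Var}_{P_j}(g_z)\le4\eta^2\sigma_z^2 .$$

By Bernstein's inequality, with probability at least $1-e^{-\Lambda}$, the mean of $g_z$ over $n\ge N_j/2$ independent samples is at least

$$\psi(z)+\eta^2\sigma_z^2-\sqrt{8\eta^2\sigma_z^2\Lambda/n}-\Lambda/n\ \ge\ \psi(z)-3\Lambda/n\ \ge\ \psi(z)-p_j/100.\tag{6}$$

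Consider the suffixes of the permuted list obtained by deleting its first $2M_j+i$ entries, for $0\le i<\min\{M_j,H\}$. Each has length at least $N_j/2$. Let $\delta(D_j)$ be the probability, over the permutation, that the last bound in (6) fails for one of these suffixes and some node with context $j$. A union bound gives $\mathbb E\,\delta(D_j)\le H|Z|e^{-\Lambda}=He^{-\iota}$.

In a replay trial, each outcome is conditionally uniform on the current suffix. Sum the conditional increments of $\psi$ up to the node $z_{\rm end}$ at which the trial stops. This gives

$$\mathbb E\,\psi(z_{\rm end})\ge\eta V^*-\mathbb P(\text{flag})/100-H\sum_j\delta(D_j).$$

At a terminal node, $\psi\le F+\eta^2$. At a flag, $\psi\le F-1/2$. A forced abort has probability at most $\mathbb P(\text{flag})/100$, by (2). Hence

$$\mathbb EF\ge\eta V^*-\eta^2+\big(\tfrac12-\tfrac1{50}\big)\mathbb P(\text{flag})-H\sum_j\delta(D_j),$$

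which implies the claim. ∎

### A.3 From replay to the real system

Put $\alpha=1/(4\iota)\le1/8$. Assign each element of a finite set independently to $I$, to $U$, or to neither, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$.

**Lemma 3.** *If $h(I)\in[0,1]$, $\mathbb Eh(I)\le\mu$ and $\mu\ge e^{-\iota}$, then*
$$\mathbb P\big(\mathbb E[h(I)\mid U]>e^2\mu\big)\le e^{-\iota}.$$

*Proof.* Let $1/q=1-4\alpha$. We first show that all nonnegative $h,g$ satisfy

$$\mathbb E[h(I)g(U)]\le\|h\|_q\|g\|_q.\tag{7}$$

By conditioning on one element and using induction, it suffices to treat a set with one element. Normalize $\mathbb Eh=\mathbb Eg=1$, and let $h_1,g_1$ be the values when the element is present. Then

$$\mathbb E[hg]=1+\frac{\alpha^2}{(1-\alpha)^2}(h_1-1)(1-g_1).$$

If the last product is nonpositive, (7) is immediate. Otherwise we may assume by symmetry that $h_1>1>g_1$. With $s=\sqrt{h_1}-1$ and $u=1-\sqrt{g_1}$, the product is at most $s^2+4su\le3(s^2+u^2)$. Thus $\log\mathbb E[hg]\le4\alpha^2(s^2+u^2)$.

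Jensen's inequality and the bound $t\log t-t+1\ge(\sqrt t-1)^2$ give

$$\log\|h\|_q\ge4\alpha\,\mathbb E[h\log h]\ge4\alpha^2s^2 .$$

Likewise $\log\|g\|_q\ge4\alpha^2u^2$. This proves (7).

For $h$ as in the lemma, $\|h\|_q\le\mu^{1-1/\iota}\le e\mu$. Let $g$ be the indicator of the event in the lemma, and let $\rho$ be its probability. Then (7) gives $e^2\mu\rho\le e\mu\rho^{1-1/\iota}$, so $\rho\le e^{-\iota}$. ∎

Generate an i.i.d. sequence for each context in advance, and let the $i$-th outcome recorded by Algorithm 1 be its $i$-th entry. Let $\mathbf D$ consist of all batches of size at most $HK$ in these sequences. There are at most $d\iota$ of them. A batch $\beta$ has size $N_\beta$ and a corresponding value $M_\beta$.

A *profile* $\sigma$ is a coordinatewise nondecreasing sequence of $K$ size vectors, with entries in $\{0,1,2,4,\dots\}\cap[0,HK]$. It specifies the active batches of every episode. There are at most $(K+1)^{d\iota}\le e^{d\iota^2}$ profiles.

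For given $\sigma$ and $\mathbf D$, consider the controller and the active batches of episode $k$. Define:

- $\mathrm{Rep}_k$, the expectation of $G$ in a replay trial;
- $\mathrm{Live}_k$, the expectation of $e^G-1$ in a live trial;
- $\ell_{k,\beta}$, the expected number of draws from the context of $\beta$ in a live trial if $\beta$ is active, and zero otherwise.

Put $\Delta=\sum_k(\mathrm{Rep}_k-\mathrm{Live}_k)$. Call $(\sigma,\mathbf D)$ *light* if $\sum_k\ell_{k,\beta}\le8N_\beta$ for every ripe $\beta$.

**Lemma 4.** *Let $\kappa=10^6\iota^2$. For every fixed profile $\sigma$,*
$$\mathbb E\big[\mathbf 1_{\rm light}\,e^{\Delta/\kappa-1}\big]\le1.$$

*Proof.* We construct one experiment that behaves like a sequence of replay trials given $\mathbf D$, and like a sequence of live trials when $\mathbf D$ is random. Only ripe batches take part.

*Step 1: the experiment.* Put each index of each batch into $U$ independently with probability $\alpha$. Order the indices in $U\cap\beta$ uniformly to form a *tape* for $\beta$. For each $k$, let $I_k$ contain each index outside $U$ independently with probability $\alpha/(1-\alpha)$. Each pair $(I_k,U)$ has the law considered in Lemma 3.

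Call an index set *large* if it contains at least $\alpha N_\beta/2\ge2\iota M_\beta$ indices of every $\beta$. By a Chernoff bound, each of $U,I_1,\dots,I_K$ fails to be large with probability at most $d\iota e^{-\iota}$.

For $k=1,\dots,K$, if $U$ and $I_k$ are large, run trial $k$ with probability $1/\kappa$. Its shown entries are sampled uniformly without replacement from the indices of $I_k$ in each active batch. Its outcomes are read from the tapes, continuing where earlier trials stopped. Just before a read from tape $\beta$, *kill* the trial with probability

$$\lambda_\beta(i)=e^{i/M_\beta-\iota},$$

where $i$ entries of that tape have been read so far. No tape advances past position $\iota M_\beta$, so at least $M_\beta$ of its entries always remain unread.

Set $G_k'=3$ if trial $k$ is killed, $G_k'=0$ if it is not run, and $G'_k=G$ otherwise. Let $\lambda^k_\beta$ be the kill probability of tape $\beta$ before trial $k$, and let $\lambda^{\rm end}_\beta$ be its final value.

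Define $\mathrm{Live}_k(I)$ and $\ell_{k,\beta}(I)$ as before, but with the shown entries sampled from $I$. Set both to zero if $I$ is not large. By symmetry, their averages over $I=I_k$ are at most $\mathrm{Live}_k$ and $\ell_{k,\beta}$. Let $\mathrm{Live}_k^U$ and $\ell^U_{k,\beta}$ be their conditional averages given $U$, and put

$$T=\sum_kG_k'-\frac1\kappa\sum_k\mathrm{Live}^U_k-\frac{52}\kappa\sum_\beta\lambda_\beta^{\rm end}\sum_k\ell^U_{k,\beta}.$$

*Step 2: $\mathbb Ee^T\le1$.* Condition on $U$, the orders of the tapes, and all entries outside $U$. This determines $\mathrm{Live}_k^U$ and $\ell^U_{k,\beta}$. Unread tape entries are independent samples from the true distributions, so each trial that is run is a live trial with added kills.

A trial reads at most $M_\beta$ entries of tape $\beta$. During trial $k$, the kill probability of that tape therefore stays below $e\lambda_\beta^k$. Couple the trial with its version without kills. Since $e(e^3-1)<52$,

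$$\mathbb E[e^{G_k'}\mid\text{past}]\le1+\frac1\kappa\Big(\mathrm{Live}_k^U+52\sum_\beta\lambda_\beta^k\,\ell^U_{k,\beta}\Big).$$

Apply $1+u\le e^u$ and form the exponential supermartingale. Since $\lambda^k_\beta\le\lambda_\beta^{\rm end}$, we obtain $\mathbb Ee^T\le1$.

*Step 3: $\mathbb E[T\mid\mathbf D]\ge\Delta/\kappa-1$ when $(\sigma,\mathbf D)$ is light.* All expectations in this step are conditional on such a $\mathbf D$.

Given $U$, the earlier trials and the entries shown in trial $k$, the unread part of each tape is in uniformly random order. So trial $k$ without kills has the same conditional law as a trial that reads each tape backwards from its end.

This backward trial does not depend on the earlier ones. Given the sizes of $U\cap\beta$ and $I_k\cap\beta$, its $2M_\beta$ shown indices and the last $M_\beta$ tape indices form a uniform ordered sample without replacement from $\beta$, independently across batches. It is therefore a replay trial. Since $G<2$, a kill raises the score by at least one. Hence

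$$\mathbb E\sum_kG_k'\ge\frac1\kappa\sum_k\mathrm{Rep}_k+\mathbb E[\text{number of kills}]-4Kd\iota e^{-\iota}.\tag{8}$$

The expected number of kills is the expected sum of the kill probabilities over all tests. Every read is preceded by a test. Summing a geometric series along each tape, and using $e^{1/M}-1\le2/M$, gives

$$\mathbb E[\text{number of kills}]\ge\mathbb E\sum_\beta\frac{M_\beta}2\big(\lambda_\beta^{\rm end}-e^{-\iota}\big).\tag{9}$$

Now apply Lemma 3 to $h(I)=\sum_k\ell_{k,\beta}(I)/(HK)$ with $\mu=8N_\beta/(HK)$. Except with probability $e^{-\iota}$,

$$\sum_k\ell^U_{k,\beta}\le60N_\beta\le1020\,\iota^2M_\beta,\qquad\text{and so}\qquad\frac{52}\kappa\sum_k\ell^U_{k,\beta}\le\frac{M_\beta}2.$$

On the exceptional event, $\sum_k\ell^U_{k,\beta}\le HK$. Thus (9) pays for the last term of $T$, up to an error $O(d\iota HKe^{-\iota})$. We also have $\mathbb E\,\mathrm{Live}_k^U\le\mathrm{Live}_k$. By the choice of $C_0$, all errors together are at most one, so (8) proves the claim of this step.

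Finally, Jensen's inequality gives

$$\mathbb E\big[\mathbf 1_{\rm light}\,e^{\Delta/\kappa-1}\big]\le\mathbb E\,e^{\mathbb E[T\mid\mathbf D]}\le\mathbb Ee^T\le1.\qquad∎$$

### A.4 Completing the proof

**Proof of Theorem 1(a).** If $d\Lambda\iota^3\ge K/16$, the trivial bound $K$ suffices. So assume that $\eta=\sqrt{d\Lambda\iota^3/K}$. Evaluate all quantities at the profile that the algorithm actually produces. Given the past, episode $k$ runs a live trial. Thus $\mathrm{Live}_k$ and $\ell_{k,\beta}$ are conditional expectations for the real episode.

*Flags.* If a batch of size $N\ge1$ is active at the start of an episode, its context has between $2N-1$ and $4N-2$ recorded outcomes. An episode adds at most $M+1$. So trials visit the context at most $3N$ times while this batch is active, and each visit is flagged with probability at most $3200\iota^2\Lambda/N$. A context is visited at most once while it has no completed batch. Therefore

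$$\mathbb E[\text{number of flags}]\le Cd\Lambda\iota^3.\tag{10}$$

*Lightness.* For a ripe batch $\beta$, let $v_{k,\beta}\in[0,M_\beta]$ be the number of draws whose conditional mean is $\ell_{k,\beta}$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process

$$\exp\Big(\sum_{i\le k}\frac{\ell_{i,\beta}/2-v_{i,\beta}}{M_\beta}\Big)$$

is a supermartingale. With probability at least $1-e^{-\iota}$, we therefore have $\sum_k\ell_{k,\beta}\le2(3N_\beta+\iota M_\beta)\le8N_\beta$. So lightness fails with probability at most $d\iota e^{-\iota}$.

*Transfer.* Summing Lemma 4 over all profiles gives

$$\mathbb E\exp\big(\Delta\mathbf 1_{\rm light}/\kappa-1\big)\le e^{d\iota^2}+1.$$

Since $\Delta\le2K$ always, Jensen's inequality yields

$$\mathbb E\Delta\le Cd\iota^4\le Cd\Lambda\iota^3.\tag{11}$$

*Conclusion.* Apply Lemmas 1 and 2. Bound the sum of $\delta$ over the active batches by its sum over all ripe batches, each of which is an i.i.d. sample. This gives

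$$\mathbb E\sum_k\mathrm{Rep}_k\ge K(\eta V^*-\eta^2)-1.\tag{12}$$

Let $r_k$ be the payoff of episode $k$. Using $e^u-1\le u+u^2$ on $[0,1]$ twice, and $e^{e-1}-1<5$, we find that its trial satisfies

$$e^G-1\le\eta r_k+3\eta^2+5\cdot\mathbf 1_{\rm flag}.$$

Combining this with (10)–(12),

$$KV^*-\mathbb E\sum_kr_k\le4\eta K+\frac{Cd\Lambda\iota^3}{\eta}=O\big(\sqrt{dK\Lambda\iota^3}\big).\qquad∎$$

**Proof of Theorem 1(b).** Define $\iota$ with $K=\lceil1/\varepsilon\rceil$. Take $\eta=\varepsilon/4$, $M=\lceil3200H\Lambda/\varepsilon^2\rceil$ and $N_j=16\iota^2M$ for all $j$. Show $2M$ samples per context to $\mathcal C_N$ and run it in the real system, continuing arbitrarily after a flag or an abort.

This trial has the same law as a replay trial on an i.i.d. dataset. Lemmas 1 and 2 give

$$\mathbb EG\ge\eta V^*-\eta^2-(1+dH^2)e^{-\iota}\ge\eta V^*-\eta^2-\varepsilon^2/16.$$

On the other hand, $G\le\eta r+\eta^2+2\cdot\mathbf 1_{\rm flag}$, and $\mathbb P(\text{flag})\le100H\Lambda/M\le\varepsilon^2/32$. Hence $\eta(V^*-\mathbb Er)\le\varepsilon^2/4$, that is, $V^*-\mathbb Er\le\varepsilon$. ∎

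## Appendix B  Proof of Theorem 2

Put $d'=d-4$, $n=\max\{1,\lfloor b\rfloor\}$ and $\epsilon=\frac14\min\{1,\sqrt{d'n/K}\}$. The unknown parameter is $\theta\in\{\pm1\}^{d'\times n}$.

One context draws the initial state uniformly from $d'$ start states. Two contexts produce the absorbing states *win* and *lose*, and one produces a fair coin. Each start state $j$ also has its own context. This context produces a pair $(i,u)$, where $i$ is uniform on $[n]$ and the coin $u\in\{\pm1\}$ has conditional mean $\epsilon\theta_{ji}$.

The reward is $1/\sum_{t<H}\gamma^t$ in *win* and zero elsewhere. Reaching *win* at time $2$ gives a return of at least $\gamma^2/(1+\gamma+\gamma^2)\ge1/7$.

Suppose first that $b\ge1$. Fix a surjection from the joint values of the slow components onto $\{\pm1\}^n$, and call the image $\hat\theta$ of an action its *guess*. At time $0$, start state $j$ uses its own context. At time $1$, state $(i,u)$ leads to *win* if $\hat\theta_i=u$, and to *lose* otherwise. The slow components cannot change at time $1$, so the guess is made before $(i,u)$ is seen. Each wrong coordinate lowers the winning probability by $\epsilon/n$.

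The only other case is $b=0$, where $n=1$. Divide the actions into two nonempty classes, representing the guesses $+1$ and $-1$. At start state $j$, the guess $+1$ uses the context of $j$, and the guess $-1$ uses the fair coin. The result $u=+1$ leads to *win*, and $u=-1$ to *lose*. A wrong guess lowers the winning probability by $\epsilon/2$.

In both cases, the context of $j$ is sampled at most $K/d'$ times in expectation. The laws of the history under two parameters that differ only in $\theta_{ji}$ therefore have relative entropy at most

$$\frac{K}{d'n}\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3K\epsilon^2}{d'n}\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance is less than $1/3$. For uniformly random $\theta$, each coordinate of each guess is thus wrong with probability at least $1/3$. The regret, averaged over $\theta$, is at least $K\epsilon/42$. Since $d'\ge d/5$ and $n\ge(1+b)/3$, the theorem follows. ∎

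## Appendix C  Proof of Theorem 3

Let actuator $1$ have period $k=c_{\max}$. Take $\mathcal A^i=W$ for every $i$, and let the outcomes $w_t$ be independent and uniform on $W$.

Divide the episode into blocks of $L$ steps. In each block, the times with offsets $k,2k,\dots,\lfloor L/(4k)\rfloor k$ are *opportunities*. Their total number $J$ satisfies $J\ge\max\{2,H/(8k)\}$.

The agent *commits* at the first opportunity $t$ at which $a_t^1=w_t$. From time $t+k-1$ to the end of that block, all action components must then be equal. The agent earns a *bonus* if $w_{t'}=a^1_{t'}$ at one of the last $\lfloor L/2\rfloor$ steps of that block. All of these steps come after $t+k-1$.

If the agent commits at the $i$-th opportunity and respects the equality requirement, it receives

$$\frac12-\frac{i-1}{4J}+\frac12\mathbf 1_{\rm bonus}$$

at the end of the episode. Otherwise it receives zero. The register stores the time, the index $i$ and two bits, so $|Y|=O(H^2)$.

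*The committed value is locked.* Actuator $1$ holds $w_t$ through time $t+k-1$. Every other actuator is updated at least once in $\{t,\dots,t+k-1\}$, so the requirement can be met. In particular, $V_c^*\ge1/2$. At every later time in the block, some actuator is not updated, because that time is not a multiple of $L$. A trajectory that respects the requirement therefore keeps the common value $w_t$.

*The empirical planner waits.* In the empirical model, a value outside the sample never earns a bonus. A value in the sample has mass at least $1/n$, and $n\le HL/(24k)\le J\lfloor L/2\rfloor$. Such a value earns a bonus with probability at least

$$1-(1-1/n)^{\lfloor L/2\rfloor}\ge1-e^{-1/J}>\frac1{2J}.$$

Suppose that the agent has not yet committed, and that opportunity $i<J$ presents a value outside the sample. In the empirical model, the next opportunity surely presents a value in the sample. Waiting for it costs $1/(4J)$ and gains strictly more than $1/(4J)$. Every empirically greedy policy therefore waits.

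*Waiting loses in the real system.* The probability that some opportunity presents a value in the sample is at most $Jn/|W|\le1/32$. The probability that the value at the last opportunity occurs again is at most $H/|W|\le1/32$. Outside these two events, the policy commits at the last opportunity or not at all, and earns no bonus. Its return is then at most

$$\frac12-\frac{J-1}{4J}\le\frac38 .$$

Its expected return is thus at most $3/8+1/16\le V_c^*-1/16$. ∎
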